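\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp variance bounds for Adjoint Matching beyond log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how noisy the Adjoint Matching loss can be when the base distribution is multimodal. For a $\sigma_1^{-2}$-strongly log-concave base and a reward $r$, Domingo-Enrich, Du and Albergo bounded the variance term of this loss by $\frac{\sigma_1^2}{2}\E\|\nabla r\|^2$. We allow an $R/\sigma_1$-Lipschitz perturbation of the log-density, for which known Hessian estimates cost a factor $e^{2R^2+O(R)}$. We prove three results, with constants independent of the dimension and the schedule: (i) up to a polynomial in $R$, the factor is at most $e^{\mu R^2}$ with $\mu=(9-\sqrt{17})/4\approx1.219$, at both the base and the optimal process, and it equals $1$ at $R=0$; (ii) for Gaussian mixtures and Lipschitz rewards, the exponent at the base process drops to $(7-\sqrt{17})/4\approx0.719$; and (iii) both exponents are optimal, and for Gaussian mixtures both bounds are optimal up to universal factors. We also find the optimal exponent for every even moment of the lean adjoint state.
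\end{abstract}

\section{Introduction}

Reward fine-tuning turns a diffusion or flow model for a density $p^{\base}$ into a model for the tilted density $p^\star\propto p^{\base}e^r$. Adjoint Matching \citep[AM,][]{am} does so by regressing a control onto the \emph{lean adjoint state}, which is the reward gradient transported backwards along a trajectory by the Jacobian of the base drift. The same target underlies Adjoint Sampling \citep{as}. Its fluctuations are the source of noise in the regression, and the variances of related targets have been compared empirically by \citet{ram}.

The closest work to ours is \citet{source}. When $p^{\base}$ is strongly log-concave, they bound the lean adjoint state along every path, and deduce a bound on the variance term of the AM loss that is the same for three standard schedules. Their hypothesis rules out multimodal distributions. They suggest that similar behavior should persist when trajectories spend most of their time in locally log-concave basins, but give no bound in that case.

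The same Jacobian has been studied in the theory of transport maps. \citet{ms} bound it almost surely for several classes of measures, including strongly log-concave measures and Gaussian mixtures. Bounds in expectation are known for log-concave measures \citep{ms,kl}. For Lipschitz or H\"older perturbations of strongly convex potentials, \citet{fms}, \citet{bp} and \citet{steph} prove Hessian estimates that are uniform in space, and such estimates control the worst trajectory. In a separate line of work, the averaging effect of Brownian motion yields moment bounds for Jacobians in terms of the supremum of the drift \citep{davie,mnp,ft}. To our knowledge, none of these works identifies the growth rate of the moments for multimodal distributions.

In this paper we identify that rate for log-Lipschitz perturbations of strongly log-concave densities. Our contributions are the following: \emph{(i)} we bound every even moment of the lean adjoint state conditionally on the generated sample, and deduce a variance bound for arbitrary rewards (Props.~\ref{prop:moments} and~\ref{prop:variance}); \emph{(ii)} we obtain a smaller exponent for Gaussian mixtures and Lipschitz rewards at the start of fine-tuning (Prop.~\ref{prop:mixture}); \emph{(iii)} we prove matching lower bounds (Prop.~\ref{prop:lower}), which also give an exponential separation between AM and Novel Score Matching \citep{pdds}.

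\section{Background}

\subsection{Memoryless processes and exponential tilting}

\paragraph{The base process}
Let $\alpha_t,\beta_t$ be continuous on $[0,1]$ and positive and $C^1$ on $(0,1)$, with $\alpha_1=1$, $\beta_1=0$ and $\alpha_t/\beta_t\to0$ as $t\to0$. Put $\kappa_t=\dot\alpha_t/\alpha_t$ and $\eta_t=\beta_t(\kappa_t\beta_t-\dot\beta_t)$, and assume $\eta_t>0$ on $(0,1)$. This covers the F\"ollmer, DDIM/DDPM and Rectified Flow schedules. Let $\mathfrak s_t$ be the score of $\bar X_t=\alpha_tY+\beta_t\varepsilon$, with $Y\sim p^{\base}$ and $\varepsilon\sim\mathcal N(0,\I)$ independent. For a control $u$, let $\PP^u$ be the law of
\begin{equation}\label{eq:sde}
\dd X_t=\big(b(X_t,t)+\sqrt{2\eta_t}\,u(X_t,t)\big)\,\dd t+\sqrt{2\eta_t}\,\dd B_t,
\qquad b(x,t)=\kappa_tx+2\eta_t\mathfrak s_t(x),
\end{equation}
started from $\mathcal N(0,\beta_0^2\I)$. Under $\PP^{\base}:=\PP^0$ we have $X_1\sim p^{\base}$.

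\paragraph{Reciprocal laws}
A path law is \emph{reciprocal} if it equals $\int\PP^{\base}(\,\cdot\,|X_1=y)\,q(\dd y)$ for some distribution $q$. The base law is reciprocal. Given a reward $r\in C^1(\R^d)$ with $\E_{p^{\base}}[e^r]<\infty$, the law $\PP^\star$ of the optimal control $u^\star$ satisfies $\dd\PP^\star/\dd\PP^{\base}\propto e^{r(X_1)}$ \citep{am}. It is therefore reciprocal too, with $q=p^\star$.

\subsection{Adjoint Matching and its variance term}

\paragraph{The lean adjoint state}
AM regresses $u(X_t,t)$ onto $-\sqrt{2\eta_t}\,\tilde a(t;X)$, where
\[
\tfrac{\dd}{\dd t}\tilde a(t;X)=-\nabla b(X_t,t)^\top\tilde a(t;X),\qquad \tilde a(1;X)=-\nabla r(X_1).
\]
When $X\sim\PP$, the variance term of the loss is
\[
\mathcal V(\PP)=\E\int_0^1\eta_t\,\big\|\tilde a(t;X)-\E[\tilde a(t;X)\,|\,X_t]\big\|^2\,\dd t,
\]
in the normalization of \citet[App.~B.3]{source}. For $\sigma_1>0$, set
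\[
D_t=\beta_t^2+\alpha_t^2\sigma_1^2,\qquad c_t=\alpha_t\sigma_1^2/D_t,\qquad s_t=\alpha_t^2\sigma_1^2/D_t .
\]
For a $\sigma_1^{-2}$-strongly log-concave base, Props.~3.1 and~3.2 of \citet{source} give
\begin{equation}\label{eq:source}
\|\tilde a(t;X)\|\le c_t\|\nabla r(X_1)\|,\qquad \mathcal V(\PP)\le\tfrac{\sigma_1^2}{2}\,\E\|\nabla r(X_1)\|^2 .
\end{equation}

\paragraph{Multimodal base distributions}
For $R\ge0$ we consider two classes:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\mathcal P(\sigma_1,R)$ consists of the densities proportional to $e^{-V-H}$, where $V,H\in C^2(\R^d)$, $\nabla^2V\succeq\sigma_1^{-2}\I$ and $\|\nabla H\|\le R/\sigma_1$. No bound on $\nabla^2H$ is assumed.
\item $\mathcal M(\sigma_1,R)\subset\mathcal P(\sigma_1,R)$ consists of the mixtures $\nu*\mathcal N(0,\sigma_1^2\I)$, where $\nu$ is any distribution on the ball $\{\|z\|\le R\sigma_1\}$.
\end{enumerate}
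The case $R=0$ is strong log-concavity. Every positive $C^2$ density that is strongly log-concave outside a ball lies in some $\mathcal P(\sigma_1,R)$: take $H$ to be a large negative multiple of $\sqrt{1+\|x\|^2}$.

\paragraph{What pathwise estimates give}
On $\mathcal P(\sigma_1,R)$, Thm.~1.3 of \citet{bp} and Gr\"onwall's lemma yield $\|\tilde a(t;X)\|\le e^{R^2+4R}c_t\|\nabla r(X_1)\|$. The $k$-th moment is thus bounded with a factor $e^{kR^2+O(R)}$. No pathwise argument can lower the coefficient of $R^2$, because it is attained by a path that stays halfway between two Gaussian modes.

\section{Analysis of Adjoint Matching for multimodal bases}

\subsection{Moments of the lean adjoint state}

For an even integer $k\ge2$, let $\ell_k$ be the positive root of $\ell(\ell+1)=2k$, and define
\[
\mu_k=\frac{\ell_k^2}{2}=k-\frac{\sqrt{8k+1}-1}{4},\qquad
\mu=\mu_2=\frac{9-\sqrt{17}}{4},\qquad
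\lambda=\mu-\frac12=\frac{7-\sqrt{17}}{4}.
\]
Let $\iota=0$ if $p^{\base}\in\mathcal M(\sigma_1,R)$ and $\iota=1$ otherwise, and put
\[
C_k(R)=(1+8\min\{1,R\})^{k/2}\,(1+6\ell_kR)\,(1+3R)^{2\iota\mu_k}.
\]

\begin{proposition}[Moments of the lean adjoint state]\label{prop:moments}
Let $p^{\base}\in\mathcal P(\sigma_1,R)$ and let $X$ have a reciprocal law. For every even $k\ge2$ and every $t\in(0,1]$,
\[
\E\big[\|\tilde a(t;X)\|^k\,\big|\,X_1\big]\le C_k(R)\,e^{\mu_kR^2(1-s_t)}\,c_t^k\,\|\nabla r(X_1)\|^k .
\]
\end{proposition}

Since $C_k(0)=1$, taking $R=0$ and $k\to\infty$ gives back the first inequality in \eqref{eq:source}, almost surely.

The proof is in App.~\ref{app:moments}. After a change of variables, the trajectory given $X_1$ is a Brownian bridge. The Jacobian of the drift is then bounded above in two ways: by the Jacobian of a bounded vector field $g$, and by $R^2-\|g\|^2$ plus an integrable error. A Gaussian integration by parts combines the two into an energy estimate for the conditional mean of $\tilde a^{\otimes k}$. The dimension does not enter, because the positive part of the Jacobian has bounded Hilbert--Schmidt norm.

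\subsection{Bounds on the variance term}

Write $\mathcal E(x)=(e^x-1)/x$, with $\mathcal E(0)=1$.

\begin{proposition}[Variance of Adjoint Matching]\label{prop:variance}
Let $p^{\base}\in\mathcal P(\sigma_1,R)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every reward and every reciprocal law $\PP$, in particular for $\PP^{\base}$ and $\PP^\star$,
\[
\mathcal V(\PP)\le\frac{\sigma_1^2}{2}\,C_2(R)\,\mathcal E(\mu R^2)\,\E\|\nabla r(X_1)\|^2 .
\]
\item Let $r$ be $L$-Lipschitz, let $u^\circ\in\{0,u^\star\}$, and suppose that $\int_0^1\sup_x\|u(x,t)-u^\circ(x,t)\|^2\,\dd t\le\delta^2$. Then
\[
\mathcal V(\PP^u)\le\frac{\sigma_1^2L^2}{2}\,\max\{C_2(R),(1+3R)^4\}\,e^{\mu R^2+\frac54R\delta}.
\]
\end{enumerate}
\end{proposition}

At $R=0$, part (i) has exactly the constant of \eqref{eq:source}. Part (ii) shows that the exponent is stable when trajectories come from an imperfect control.

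Part (i) must allow for rewards whose gradient is concentrated between the modes, where $p^{\base}$ is small. If the reward is measured by its Lipschitz constant instead, a smaller exponent is available at the start of fine-tuning.

\begin{proposition}[Gaussian mixtures at the base process]\label{prop:mixture}
If $p^{\base}\in\mathcal M(\sigma_1,R)$ and $r$ is $L$-Lipschitz, then
\[
\mathcal V(\PP^{\base})\le\frac{\sigma_1^2L^2}{2}\,\big(4\,\mathcal E(\lambda R^2)-3\big).
\]
\end{proposition}

The proof, in App.~\ref{app:mixture}, uses a different method: it constructs an explicit supermartingale from the posterior distribution of the mixture component.

\subsection{Lower bounds and comparison}

The symbol $\gtrsim$ hides a positive factor that depends at most on $k$.

\begin{proposition}[Two modes are extremal]\label{prop:lower}
Let $d=1$, $\sigma_1=1$ and $p^{\base}=\frac12\mathcal N(-R,1)+\frac12\mathcal N(R,1)$, with $R$ larger than a universal constant.
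\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For $r(y)=-2\log\cosh(Ry)$, every even $k\ge2$, and $s_t\in[R^{-2},2R^{-2}]$,
\[
\E_{\PP^\star}|\tilde a(t;X)|^k\gtrsim R\,e^{\mu_kR^2}c_t^k\,\E_{p^\star}|r'|^k,
\qquad
\mathcal V(\PP^\star)\gtrsim R\,e^{\mu R^2}\gtrsim\frac{e^{\mu R^2}}{R}\,\E_{p^\star}|r'|^2 .
\]
\item For the $1$-Lipschitz reward $r(y)=\tanh(Ry)/R$,
\[
\mathcal V(\PP^{\base})\gtrsim\frac{e^{\lambda R^2}}{R^2}\gtrsim\frac{e^{\mu R^2}}{R}\,\E_{p^{\base}}|r'|^2 .
\]
\end{enumerate}
\end{proposition}

Rescaling and appending independent Gaussian coordinates extends these examples to all $\sigma_1$ and $d$. Hence $\mu_k$ and $\lambda$ are optimal in every dimension. Tab.~\ref{tab} summarizes the variance bounds.

\begin{table}[h]
\centering
\begin{tabular}{lllccc}
\toprule
\textbf{Base} & \textbf{Path law} & \textbf{Unit} & \textbf{Pathwise bound} & \textbf{Upper bound} & \textbf{Lower bound}\\
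\midrule
$\mathcal P(\sigma_1,R)$ & $\PP^{\base}$ or $\PP^\star$ & $\sigma_1^2\,\E\|\nabla r\|^2$ & $e^{2R^2+8R}$ & $R^{2\mu-1}e^{\mu R^2}$ & $R^{-1}e^{\mu R^2}$\\
$\mathcal M(\sigma_1,R)$ & $\PP^{\base}$ or $\PP^\star$ & $\sigma_1^2\,\E\|\nabla r\|^2$ & $R^{-2}e^{2R^2}$ & $R^{-1}e^{\mu R^2}$ & $R^{-1}e^{\mu R^2}$\\
$\mathcal M(\sigma_1,R)$ & $\PP^{\base}$ & $\sigma_1^2L^2$ & $R^{-2}e^{2R^2}$ & $R^{-2}e^{\lambda R^2}$ & $R^{-2}e^{\lambda R^2}$\\
\bottomrule
\end{tabular}
\caption{The worst-case variance term for large $R$, up to universal factors, with $\mu\approx1.219$ and $\lambda\approx0.719$. The pathwise column follows from the estimates of \citet{bp} and \citet{ms}. The last two columns are proved here.}
\label{tab}
\end{table}

\paragraph{Typical and rare trajectories}
In example (ii), let $J=|\tilde a(t;X)|/(c_t|r'(X_1)|)\ge1$ be the amplification relative to \eqref{eq:source}. We show in App.~\ref{app:lower} that $\E\log J\le2$ for all $R$. So the suggestion of \citet{source} is accurate for typical trajectories in this example. It does not extend to the variance, which is dominated by rare trajectories.

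\paragraph{Novel Score Matching}
Take the DDIM schedule with $\alpha_t^2+\beta_t^2=1$. Novel Score Matching regresses onto $\alpha_t(\nabla\log p^\star(Y)+Y)-\bar X_t$ with weight $\eta_t$, where now $Y\sim p^\star$. Since $\int_0^1\eta_t\alpha_t^2\,\dd t=\frac12$, its variance term is at most $\frac12\E\|\nabla\log p^\star(Y)+Y\|^2$ \citep[Prop.~3.3]{source}. In example (i), $p^\star(y)\propto e^{-y^2/2}\sech(Ry)$, so this is at most $R^2/2$. The variance term of AM on the same problem is at least of order $Re^{\mu R^2}$.

\section{Conclusion}

We extended the norm and variance bounds for Adjoint Matching from strongly log-concave densities to their log-Lipschitz perturbations, and found the exact exponential cost of the perturbation. At the exponential scale, no member of the class, in any dimension, is worse than a pair of Gaussian modes.

\textbf{Limitations and future work}. The results concern the exact score in continuous time, and controls far from both $0$ and $u^\star$ are covered only by the pathwise bound. On $\mathcal P(\sigma_1,R)$, the upper and lower bounds differ by the polynomial factor $R^{2\mu}$. We have proved the exponent $\lambda$ only for Gaussian mixtures.

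\appendix

\section{Useful theoretical results}

Let $f$ be the density of $Y/\sigma_1$, for $Y\sim p^{\base}$, with respect to $\mathcal N(0,\I)$. Write $P_\tau f=f*\mathcal N(0,\tau\I)$ and
\[
m_s=\nabla\log P_{1-s}f,\qquad A_s=\nabla m_s .
\]
On $\mathcal P(\sigma_1,R)$, the function $\log f$ is $C^2$ and is the sum of a concave and a Lipschitz function. So $f$ grows at most exponentially, and $A_s(x)$ is continuous on $[0,1]\times\R^d$.

The first lemma is the standard change of variables to the F\"ollmer process. The SDE \eqref{eq:sde} can be singular at $t=0$, and in the new variables its initial condition means $\xi_0=0$.

\begin{lemma}[Removing the schedule]\label{lem:reduction}
The map $t\mapsto s_t$ is an increasing bijection of $(0,1)$. Let $\xi_{s_t}=c_tX_t/\sigma_1$, and let $a_s$ solve $\dot a_s=-A_s(\xi_s)a_s$ with $a_1=\nabla r(X_1)$. Then
\begin{equation}\label{eq:reduced}
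\tilde a(t;X)=-c_t\,a_{s_t},\qquad
\mathcal V(\PP)=\frac{\sigma_1^2}{2}\int_0^1\E\big\|a_s-\E[a_s\,|\,\xi_s]\big\|^2\,\dd s .
\end{equation}
Under $\PP^{\base}$ we have $\dd\xi_s=m_s(\xi_s)\,\dd s+\dd W_s$ for a Brownian motion $W$, and the law of $\xi$ has density $f(\xi_1)$ with respect to Wiener measure. Under any reciprocal law, $\xi$ given $\xi_1=y$ is a Brownian bridge from $0$ to $y$.
\end{lemma}

\begin{proof}
Let $\chi_t=\kappa_t-2\eta_t/D_t$. From $\dot D_t=2\kappa_tD_t-2\eta_t$ we get
\[
\dot c_t=-\chi_tc_t,\qquad \dot s_t=2\eta_tc_t^2/\sigma_1^2>0 .
\]
Also $c_1=s_1=1$, and $s_t\to0$ as $t\to0$. With $s=s_t$, the variable $c_t\bar X_t/\sigma_1=sY/\sigma_1+\sqrt{s(1-s)}\,\varepsilon$ has density $\mathcal N(x;0,s\I)P_{1-s}f(x)$. Hence $\mathfrak s_t(x)=-x/D_t+(c_t/\sigma_1)\,m_s(c_tx/\sigma_1)$, and
\[
b(x,t)=\chi_tx+\frac{2\eta_tc_t}{\sigma_1}\,m_s\Big(\frac{c_tx}{\sigma_1}\Big),\qquad
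\nabla b(x,t)=\chi_t\I+\dot s_t\,A_s\Big(\frac{c_tx}{\sigma_1}\Big).
\]
The second formula shows that $-c_ta_{s_t}$ solves the lean adjoint ODE. Together with $\eta_tc_t^2\,\dd t=\frac{\sigma_1^2}{2}\dd s$, this proves \eqref{eq:reduced}. The first formula gives $\dd(c_tX_t/\sigma_1)=\dot s_t\,m_s\,\dd t+\sqrt{\dot s_t}\,\dd B_t$ under $\PP^{\base}$. In the time $s$, this is the Doob transform of Brownian motion by $P_{1-s}f$. It has density $f(\xi_1)$, and therefore has the same bridges as Brownian motion.
\end{proof}

Below, $M_+$ denotes the positive part of a symmetric matrix $M$. The next lemma refines the covariance estimate of \citet[Sec.~2]{bp}. We need two features that are absent there: the negative term $-\|\Delta\|^2$ and the Hilbert--Schmidt bound.

\begin{lemma}[Covariance and mean shift]\label{lem:cov}
Let $\pi_0\propto e^{-V_0}$ and $\pi\propto e^{-V_0-H_0}$, with $V_0,H_0\in C^2$, $\nabla^2V_0\succeq\I$ and $\|\nabla H_0\|\le\rho$. Let $\Delta=\E_\pi Y-\E_{\pi_0}Y$ and $\Sigma=\mathrm{Cov}(\pi)$. Then $\|\Delta\|\le\rho$ and
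\[
\Sigma-\I\preceq\big(\rho^2-\|\Delta\|^2+\min\{1,\rho\}\big)\I,\qquad \|(\Sigma-\I)_+\|_{\HS}\le\rho^2+\rho .
\]
\end{lemma}

\begin{proof}
Choose coordinates in which $\pi_0$ is centered and $\Sigma$ is diagonal. By \citet[Cor.~2.4]{fathi}, a centered $1$-strongly log-concave measure has a symmetric Stein kernel $\mathsf T$ with $\|\mathsf T\|_{\op}\le1$. That is, $\E_{\pi_0}[Y\varphi]=\E_{\pi_0}[\mathsf T\nabla\varphi]$ for all test functions $\varphi$. Since $\pi_0$ has Gaussian tails, truncation and mollification extend this identity to all $\varphi\in C^1$ such that $\varphi$ and $\nabla\varphi$ grow at most exponentially. Applying it to $\varphi e^{-H_0}$ gives
\[
\E_\pi[Y\varphi]=\E_\pi[\mathsf T\nabla\varphi]+\E_\pi[w\varphi],\qquad w=-\mathsf T\nabla H_0,\quad\|w\|\le\rho .
\]
The choice $\varphi=1$ gives $\Delta=\E_\pi w$. Thus the variances $v_i=\mathrm{Var}_\pi(w_i)$ satisfy $\sum_iv_i\le\rho^2-\|\Delta\|^2$. The choice $\varphi=Y_i-\Delta_i$ and Cauchy--Schwarz give $\Sigma_{ii}\le1+\sqrt{\Sigma_{ii}v_i}$. If $\Sigma_{ii}>1$, it follows that
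\[
\Sigma_{ii}-1=\frac{(\Sigma_{ii}-1)^2}{\Sigma_{ii}}+\frac{\Sigma_{ii}-1}{\Sigma_{ii}}\le v_i+\min\{1,\sqrt{v_i}\}.
\]
Taking the maximum over $i$ proves the first matrix bound. The triangle inequality in $\ell^2$ proves the second.
\end{proof}

\begin{corollary}[Structure of the Jacobian]\label{cor:structure}
Let $p^{\base}\in\mathcal P(\sigma_1,R)$. For $s<1$, put
\[
\epsilon_s=\iota\,\frac{\min\{1,R\sqrt{1-s}\}}{1-s},\qquad h_s=R^2+\frac{R}{\sqrt{1-s}} .
\]
There are gradient fields $g_s$ with $\|g_s\|\le R$ such that, everywhere on $\R^d$,
\begin{equation}\label{eq:structure}
A_s\preceq\nabla g_s,\qquad A_s\preceq(R^2+\epsilon_s-\|g_s\|^2)\,\I,\qquad \|(A_s)_+\|_{\HS}\le h_s .
\end{equation}
For each $T<1$, the fields $A_s$, $g_s$ and all their spatial derivatives are bounded on $[0,T]\times\R^d$.
\end{corollary}

\begin{proof}
Rescale so that $\sigma_1=1$, and let $\pi_{s,x}(y)\propto f(y)e^{-\|y-x\|^2/(2(1-s))}$. Differentiation under the integral gives
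\[
m_s(x)=\frac{\E_{\pi_{s,x}}Y-x}{1-s},\qquad A_s(x)=\frac{1}{1-s}\Big(\frac{\mathrm{Cov}(\pi_{s,x})}{1-s}-\I\Big).
\]
Define $\pi^0_{s,x}$ and $m^0_s$ in the same way from the density proportional to $e^{-V}$, and set $g_s=m_s-m_s^0$. The measure $\pi^0_{s,x}$ is $(1-s)^{-1}$-strongly log-concave. After dividing $Y$ by $\sqrt{1-s}$, Lem.~\ref{lem:cov} applies with
\[
\rho=R\sqrt{1-s},\qquad \Delta=\sqrt{1-s}\,g_s(x),\qquad \Sigma-\I=(1-s)A_s(x).
\]
This gives $\|g_s\|\le R$ and the last two inequalities in \eqref{eq:structure}, with $\iota=1$. The same lemma with $\rho=0$ gives $\nabla m_s^0\preceq0$, which is the first inequality.

For a mixture, take $V=\|x\|^2/2$, so that $g_s=m_s$. Here $P_{1-s}f(x)=\int e^{\langle x,z\rangle-s\|z\|^2/2}\nu(\dd z)$. Hence $m_s(x)$ and $A_s(x)$ are the mean and covariance of
\begin{equation}\label{eq:posterior}
\nu_{s,x}(\dd z)\propto e^{\langle x,z\rangle-s\|z\|^2/2}\,\nu(\dd z).
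\end{equation}
Thus $A_s\succeq0$ and $\Tr A_s\le R^2-\|m_s\|^2$, which gives \eqref{eq:structure} with $\iota=0$.

Finally, the higher derivatives of $m_s$ and $m^0_s$ are cumulants of $\pi_{s,x}$ and $\pi^0_{s,x}$, multiplied by powers of $(1-s)^{-1}$. With $N=\|Y-\E_{\pi^0_{s,x}}Y\|$, we have
\[
\E_{\pi_{s,x}}[N^n]\le\E_{\pi^0_{s,x}}[N^ne^{RN}]\big/\E_{\pi^0_{s,x}}[e^{-RN}].
\]
Gaussian concentration for $\pi^0_{s,x}$ bounds the right-hand side uniformly in $s$ and $x$. This bounds the cumulants of both measures.
\end{proof}

\begin{lemma}[A Gaussian form bound]\label{lem:form}
Let $g$ be a $C^1$ gradient field with bounded Jacobian and $\|g\|\le R$. Let $A$ be a bounded symmetric matrix field with $A\preceq\nabla g$ and $A\preceq(K-\|g\|^2)\I$. For $\ell>0$ and $\phi\in C_b^2(\R^d;\R^d)$, with expectations under $\mathcal N(z_0,v\I)$,
\[
\frac{\ell(\ell+1)}{2}\,\E\langle\phi,A\phi\rangle\le\frac12\,\E\|\nabla\phi\|_{\HS}^2+\Big(\frac{\ell^2K}{2}+\min\Big\{\frac{1}{4v},\frac{\ell R}{2\sqrt v}\Big\}\Big)\E\|\phi\|^2 .
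\]
\end{lemma}

\begin{proof}
Normalize so that $\E\|\phi\|^2=1$, and set
\[
Q=\E\langle\phi,A\phi\rangle,\qquad N^2=\E\|\nabla\phi\|_{\HS}^2,\qquad S^2=\E\big[\|g\|^2\|\phi\|^2\big].
\]
The hypotheses give $S\le R$ and $S^2\le K-Q$. Let $\nabla^*\phi=\langle z-z_0,\phi\rangle/v-\nabla\cdot\phi$, so that $\E\langle\phi,\nabla F\rangle=\E[F\,\nabla^*\phi]$. Two integrations by parts give the Skorokhod identity
\[
\E(\nabla^*\phi)^2=v^{-1}+\E\sum_{i,j}\partial_i\phi_j\,\partial_j\phi_i\le v^{-1}+N^2 .
\]
Taking $F=\langle g,\phi\rangle$ and using $A\preceq\nabla g$, we obtain
\[
Q\le\E\big[\langle g,\phi\rangle\nabla^*\phi\big]-\E\langle g,(\phi\cdot\nabla)\phi\rangle\le S\sqrt{N^2+v^{-1}}+SN .
\]
Apply $\frac\ell2Sx\le\frac{\ell^2}{4}S^2+\frac14x^2$ to both terms. This yields
\[
\tfrac\ell2Q\le\tfrac{\ell^2}{2}S^2+\tfrac12N^2+\tfrac1{4v}.
\]
If we first use $S\sqrt{N^2+v^{-1}}\le SN+R/\sqrt v$, we get the same inequality with $\frac{\ell R}{2\sqrt v}$ in place of $\frac1{4v}$. Substituting $S^2\le K-Q$ finishes the proof.
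\end{proof}

We will also use the following bound, valid for $x\ge0$:
\begin{equation}\label{eq:log}
\int_0^1\frac{\min\{1,x\sqrt s\}}{s}\,\dd s\le2\log(1+3x).
\end{equation}
Indeed, the integral equals $2x$ for $x\le1$, and $2\log(ex)$ for $x\ge1$.

\section{Proofs for the moment and variance bounds}

\subsection{Proof of Prop.~\ref{prop:moments}: moments of the lean adjoint state}\label{app:moments}

Condition on $\xi_1=y$. By Lem.~\ref{lem:reduction}, $\xi$ is a Brownian bridge:
\[
\dd\xi_s=\frac{y-\xi_s}{1-s}\,\dd s+\dd W_s,\qquad \xi_s\sim\mathcal N(sy,v_s\I),\quad v_s=s(1-s).
\]
The terminal value $\nabla r(X_1)$ is now deterministic, so by linearity we may replace it by a unit vector $\omega$. Fix $T<1$. In this proof, $a_s$ denotes the solution of $\dot a_s=-A_s(\xi_s)a_s$ on $[0,T]$ with $a_T=\omega$. We show that
\begin{equation}\label{eq:goal}
\E\|a_s\|^k\le C_k(R)\,e^{\mu_kR^2(1-s)} .
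\end{equation}
The proposition then follows on letting $T\to1$, by the continuity of $A$, Fatou's lemma and \eqref{eq:reduced}.

\paragraph{The energy estimate}
Energy estimates for expected products of derivatives were used for singular transport equations by \citet{bfgm}. We apply this idea to
\[
\Phi_s(x)=\E[a_s^{\otimes k}\,|\,\xi_s=x]\in(\R^d)^{\otimes k},
\]
with the Euclidean norm on tensors. Let $A_s^{[j]}$ be $A_s$ acting on the $j$-th tensor factor, and let $\mathbf A_s=\sum_{j=1}^kA_s^{[j]}$.

The bridge depends affinely on its starting point, and $A$ has bounded spatial derivatives on $[0,T]$. So $\Phi$ and its spatial derivatives are bounded, and $\Phi$ solves the Feynman--Kac system
\[
\partial_s\Phi+\tfrac12\Delta\Phi+\tfrac{y-x}{1-s}\cdot\nabla\Phi+\mathbf A_s\Phi=0,\qquad\Phi_T=\omega^{\otimes k}.
\]
With all fields evaluated at $\xi_s$, It\^o's formula gives
\begin{equation}\label{eq:energy}
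\frac{\dd}{\dd s}\E\|\Phi_s\|^2=\E\|\nabla\Phi_s\|^2-2\,\E\langle\Phi_s,\mathbf A_s\Phi_s\rangle .
\end{equation}

Fix $j$. Freezing all tensor indices except the $j$-th turns $\Phi_s$ into a vector field. By Cor.~\ref{cor:structure}, Lem.~\ref{lem:form} applies to this field with $\ell=\ell_k$, $K=R^2+\epsilon_s$ and $v=v_s$. Summing over the frozen indices, and recalling that $\ell_k(\ell_k+1)/2=k$, we get
\[
k\,\E\langle\Phi_s,A_s^{[j]}\Phi_s\rangle\le\tfrac12\E\|\nabla\Phi_s\|^2+\Theta_s\,\E\|\Phi_s\|^2,
\]
where
\[
\Theta_s=\mu_k(R^2+\epsilon_s)+\psi(1/v_s),\qquad \psi(x)=\min\{x/4,\ \ell_kR\sqrt x/2\}.
\]
The average of the left-hand side over $j$ is $\E\langle\Phi_s,\mathbf A_s\Phi_s\rangle$. Hence \eqref{eq:energy} is at least $-2\Theta_s\E\|\Phi_s\|^2$, and Gr\"onwall's lemma gives $(\E\|\Phi_s\|^2)^{1/2}\le\exp\int_s^1\Theta_\tau\,\dd\tau$.

The function $\psi$ is concave with $\psi(0)=0$, so it is subadditive. Since $1/v_s=1/s+1/(1-s)$, inequality \eqref{eq:log} gives
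\[
\int_0^1\psi(1/v_s)\,\dd s\le\log(1+6\ell_kR),\qquad\int_0^1\epsilon_s\,\dd s\le2\iota\log(1+3R).
\]
We conclude that
\begin{equation}\label{eq:Phi}
(\E\|\Phi_s\|^2)^{1/2}\le\Pi\,e^{\mu_kR^2(1-s)},\qquad\Pi=(1+6\ell_kR)(1+3R)^{2\iota\mu_k}.
\end{equation}

\paragraph{From the tensor to the norm}
Write $k=2n$. Pairing $\Phi_s$ with $\I^{\otimes n}$ would introduce the dimension. Instead, we use the ODE once more:
\[
\|a_s\|^2\le1+2\int_s^T\langle a_\tau,(A_\tau)_+a_\tau\rangle\,\dd\tau .
\]
The matrix $A_\tau$ is a function of $\xi_\tau$. Therefore \eqref{eq:structure} and \eqref{eq:Phi} give
\[
\E\big[\langle a_\tau,(A_\tau)_+a_\tau\rangle^n\big]=\E\big\langle(A_\tau)_+^{\otimes n},\Phi_\tau\big\rangle\le h_\tau^n\,\Pi\,e^{\mu_kR^2(1-\tau)} .
\]
Let $\theta=\mu_k/n=2\ell_k/(\ell_k+1)\ge1$ and $x=R\sqrt{1-s}$. Minkowski's inequality in $L^n$ and the substitution $\rho=R\sqrt{1-\tau}$ yield
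\[
(\E\|a_s\|^k)^{1/n}\le1+4\,\Pi^{1/n}\int_0^x(\rho+1)e^{\theta\rho^2}\,\dd\rho .
\]
Since $\rho^2\le x\rho$, the integral is at most $(x+1)\min\{x,1/x\}e^{\theta x^2}\le2\min\{1,R\}e^{\theta x^2}$. So the right-hand side is at most $(1+8\min\{1,R\})\Pi^{1/n}e^{\theta x^2}$. Raising to the power $n$ proves \eqref{eq:goal}. \qed

\subsection{Proof of Prop.~\ref{prop:variance}: variance of Adjoint Matching}

By \eqref{eq:reduced}, $\mathcal V(\PP)\le\frac{\sigma_1^2}{2}\int_0^1\E\|a_s\|^2\,\dd s$. Part (i) follows by integrating Prop.~\ref{prop:moments} with $k=2$.

For part (ii), let $K=L^2\max\{C_2(R),(1+3R)^4\}$, and let $\E^\circ$ denote expectation under the reciprocal law $\PP^{u^\circ}$. We have two bounds:
\[
\|a_s\|^2\le Ke^{2R^2}\ \text{ on every path},\qquad \E^\circ\|a_s\|^2\le Ke^{\mu R^2}.
\]
The first follows from $A_s\preceq(R^2+\epsilon_s)\I$, Gr\"onwall's lemma and \eqref{eq:log}. The second is Prop.~\ref{prop:moments}. They settle the cases $R=0$ and $\delta=0$, respectively.

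Otherwise, let $Z=\dd\PP^u/\dd\PP^{u^\circ}$. By Girsanov's theorem, $Z$ is the stochastic exponential of a martingale with quadratic variation at most $\delta^2$. Hence $(\E^\circ Z^n)^{1/n}\le e^{(n-1)\delta^2/2}$ for every real $n>1$. H\"older's inequality gives
\begin{align*}
\E^\circ\big[Z\|a_s\|^2\big]&\le(\E^\circ Z^n)^{1/n}\,\big(Ke^{2R^2}\big)^{1/n}\big(\E^\circ\|a_s\|^2\big)^{1-1/n}\\
&\le K\exp\Big(\mu R^2+\frac{(2-\mu)R^2}{n}+\frac{(n-1)\delta^2}{2}\Big).
\end{align*}
Now $2-\mu=\ell_2/2$. For $n=1+\sqrt{\ell_2}\,R/\delta$, the last two terms in the exponent sum to at most $\sqrt{\ell_2}\,R\delta\le\frac54R\delta$. \qed

\subsection{Proof of Prop.~\ref{prop:mixture}: Gaussian mixtures at the base process}\label{app:mixture}

Rescale so that $\sigma_1=1$. If $\nu$ is a point mass then $A=0$ and the claim is immediate, so assume that it is not. Let $\mathsf E_\tau$ denote integration in $z$ against the measure $\nu_{\tau,\xi_\tau}$ of \eqref{eq:posterior}. Write $m$ and $A$ for its mean and covariance, and put $\bar z=z-m$. Under $\PP^{\base}$ these measures form the stochastic localization process of \citet{eldan}. It\^o's formula gives $\dd\,\mathsf E_\tau[\varphi]=\langle\mathsf E_\tau[\varphi\bar z],\dd W\rangle$ for bounded $\varphi$, and therefore
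\[
\dd m=A\,\dd W,\qquad \dd A=\mathsf E_\tau\big[\bar z\bar z^\top\langle\bar z,\dd W\rangle\big]-A^2\,\dd\tau .
\]
Fix $s$, and let $\dot M_\tau=AM_\tau$ with $M_s=\I$. Then $M_\tau^\top a_\tau$ is constant, so $a_s=M_1^\top\nabla r(X_1)$. For a deterministic vector $\omega$, put
\[
w=M_\tau\omega,\qquad Q=\langle w,Aw\rangle,\qquad G=R^2-\|m\|^2\ge\Tr A>0 .
\]
These processes satisfy
\[
\dd Q=\|Aw\|^2\,\dd\tau+\big\langle\mathsf E_\tau[\langle w,\bar z\rangle^2\bar z],\dd W\big\rangle,\qquad
\dd G=-\|A\|_{\HS}^2\,\dd\tau-2\langle Am,\dd W\rangle .
\]

\paragraph{The supermartingale}
Let $\gamma=1-\lambda=(\sqrt{17}-3)/4$. Then $0<\gamma<\frac13$ and $\gamma(1+2\gamma)=1-2\gamma$. We claim that the drift of $QG^\gamma$ is at most $\lambda R^2QG^\gamma$.

Where $Q=0$, we have $Aw=0$ and $\langle w,\bar z\rangle=0$ for $\nu$-almost every $z$, so the drift vanishes. Where $Q>0$, define
\[
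\zeta=\frac{\langle w,\bar z\rangle}{\sqrt Q},\qquad x=\mathsf E_\tau[\zeta z]=\frac{Aw}{\sqrt Q},\qquad y=\mathsf E_\tau[\zeta^2z],\qquad n=\frac{Am}{G}.
\]
The martingale part of $\dd Q$ is $Q\langle y-m,\dd W\rangle$. By It\^o's formula, the drift of $QG^\gamma$ equals $\Gamma\,QG^\gamma$, where
\[
\Gamma=\|x\|^2-\gamma\frac{\|A\|_{\HS}^2}{G}-2\gamma(1-\gamma)\|n\|^2-2\gamma\langle n,y-m\rangle .
\]
The functions $1$ and $\zeta$ are orthonormal under $\mathsf E_\tau$. Bessel's inequality for the coordinates of $\zeta z$ gives
\[
\|x\|^2+\|y\|^2\le\mathsf E_\tau[\zeta^2\|z\|^2]\le R^2 .
\]
Hence $-2\langle n,y\rangle\le\|n\|^2+R^2-\|x\|^2$. Moreover, $\|x\|^2\le\|A\|_{\op}\le\|A\|_{\HS}\le G$, and so $\|n\|\le\|m\|$. It follows that
\[
\Gamma\le\gamma R^2+\Big[(1-\gamma)\|x\|^2-\gamma\frac{\|x\|^4}{G}\Big]+\gamma\Big[2\|n\|\|m\|-(1-2\gamma)\|n\|^2\Big].
\]
Since $\gamma<\frac13$, the first bracket is increasing in $\|x\|^2\in[0,G]$. The second is increasing in $\|n\|\in[0,\|m\|]$. Evaluating both at the right endpoint proves the claim:
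\[
\Gamma\le\gamma R^2+(1-2\gamma)G+\gamma(1+2\gamma)\|m\|^2=(1-\gamma)R^2=\lambda R^2 .
\]
Thus $e^{-\lambda R^2\tau}Q_\tau G_\tau^\gamma$ is a nonnegative local supermartingale, and
\[
\E[Q_\tau G_\tau^\gamma]\le R^{2\gamma}e^{\lambda R^2(\tau-s)}\,\E Q_s .
\]

\paragraph{Removing the weight}
The coefficients of $\dd Q$ are bounded, and $\|Aw\|^2\le GQ\le R^{2-2\gamma}QG^\gamma$. Hence $\frac{\dd}{\dd\tau}\E Q_\tau\le R^2e^{\lambda R^2(\tau-s)}\E Q_s$. Integrating and using $\lambda<1$ gives $\E Q_\tau\le\lambda^{-1}e^{\lambda R^2(\tau-s)}\E Q_s$. Sum over $\omega$ in an orthonormal basis and use $\Tr A\le R^2$ to get
\[
\E\Tr(M_\tau^\top AM_\tau)\le\lambda^{-1}R^2e^{\lambda R^2(\tau-s)} .
\]
Finally, $M_1^\top M_1=\I+2\int_s^1M_\tau^\top AM_\tau\,\dd\tau$, and the integrand is positive semidefinite. Since $2/\lambda^2<4$,
\[
\E\|a_s\|^2\le L^2\,\E\|M_1\|_{\op}^2\le L^2\big(1+4(e^{\lambda R^2(1-s)}-1)\big).
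\]
Integrating over $s$ and using \eqref{eq:reduced} completes the proof. \qed

\subsection{Proof of Prop.~\ref{prop:lower}: two modes are extremal}\label{app:lower}

Here $f(y)=e^{-R^2/2}\cosh(Ry)$, $m_s(x)=R\tanh(Rx)$ and $A_s(x)=R^2\sech^2(Rx)$. Therefore
\[
a_s=J_s\,r'(\xi_1),\qquad J_s=\exp\int_s^1R^2\sech^2(R\xi_\tau)\,\dd\tau .
\]
The factor $J_s$ is also the derivative of $\xi_1$ with respect to $\xi_s$ along the base SDE. Let $\E_W$ denote expectation under Wiener measure, and let $U=[1,2]$. We first show that for $R\ge2$ and $s\in[R^{-2},2R^{-2}]$,
\begin{equation}\label{eq:spectral}
\E_W\big[\mathbf 1_U(R\xi_1)\,J_s^k\big]\gtrsim e^{\mu_kR^2}.
\end{equation}
Consider the self-adjoint operator $\mathcal H=\frac12\partial_z^2+k\sech^2z$ on $L^2(\R)$, due to \citet{pt}. The function $\varphi=\sech^{\ell_k}$ satisfies $\varphi''=(\ell_k^2-\ell_k(\ell_k+1)\sech^2)\varphi$, that is, $\mathcal H\varphi=\mu_k\varphi$. Under Wiener measure, $R\xi_s$ is a centered Gaussian with variance in $[1,2]$, so its density is bounded below on $U$. Brownian scaling, the Feynman--Kac formula and the spectral theorem now give
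\[
\E_W\big[\mathbf 1_U(R\xi_1)J_s^k\big]\gtrsim\big\langle\mathbf 1_U,e^{R^2(1-s)\mathcal H}\mathbf 1_U\big\rangle_{L^2}\ge e^{\mu_k(R^2-2)}\,\frac{\langle\mathbf 1_U,\varphi\rangle_{L^2}^2}{\|\varphi\|_{L^2}^2},
\]
which is \eqref{eq:spectral}. We also note that $\E_W\sech(R\xi_1)\le2/R$, because $\int_\R\sech=\pi$.

\paragraph{The optimal process}
For $r=-2\log\cosh(R\,\cdot)$, the law of $\xi$ under $\PP^\star$ has density $\sech(R\xi_1)/\E_W\sech(R\xi_1)$ with respect to Wiener measure. On $\{R\xi_1\in U\}$ this density is $\gtrsim R$, and $|r'(\xi_1)|\ge R$. So \eqref{eq:spectral} gives
\[
\E_{\PP^\star}|a_s|^k\gtrsim R^{k+1}e^{\mu_kR^2},\qquad s\in[R^{-2},2R^{-2}].
\]
Since $|r'|\le2R$ everywhere, this proves the moment bound.

For the variance we must subtract the conditional mean. Differentiating $\E_{\PP^{\base}}[e^{r(\xi_1)}|\xi_s=x]$ along the flow shows that
\[
\E_{\PP^\star}[a_s\,|\,\xi_s=x]=\partial_x\log\frac{P_{1-s}(fe^r)(x)}{P_{1-s}f(x)} .
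\]
Both $f$ and $fe^r$ have $R$-Lipschitz logarithms, and the heat semigroup preserves this property. The conditional mean is therefore at most $2R$ in absolute value. By \eqref{eq:reduced},
\[
2\mathcal V(\PP^\star)+4R^2\ge\int_0^1\E_{\PP^\star}|a_s|^2\,\dd s\gtrsim R\,e^{\mu R^2}.
\]
For large $R$, this proves (i).

\paragraph{The base process}
For $r=\tanh(R\,\cdot)/R$ we have $r'=\sech^2(R\,\cdot)$. The density $f(\xi_1)$ is at least $e^{-R^2/2}$, so \eqref{eq:spectral} gives
\[
\int_0^1\E_{\PP^{\base}}|a_s|^2\,\dd s\gtrsim R^{-2}e^{\lambda R^2}.
\]
Since $fr$ is a multiple of $\sinh(R\,\cdot)$, we have $P_{1-s}(fr)/P_{1-s}f=r$. Differentiating along the flow gives $\E_{\PP^{\base}}[a_s|\xi_s]=r'(\xi_s)\in[0,1]$. Hence $\mathcal V(\PP^{\base})\gtrsim R^{-2}e^{\lambda R^2}$ for large $R$. The remaining inequality in (ii) follows from
\[
\E_{p^{\base}}|r'|^2=e^{-R^2/2}\,\E_W\sech^3(R\xi_1)\le2e^{-R^2/2}/R .
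\]
Finally, $\E_{\PP^{\base}}\sech^2(R\xi_\tau)=e^{-R^2\tau/2}\,\E_W\sech(R\xi_\tau)\le e^{-R^2\tau/2}$. Integrating in $\tau$ gives $\E_{\PP^{\base}}\log J_s\le2$, the bound on typical trajectories quoted in the main text. \qed

\end{document}
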